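# Rotational Symmetry Gives a Short Proof That Local Averaging Denoises Manifold Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the noisy samples in a ball is a basic way to find a point near an unknown manifold. Shen, Wang, Lamy, Avagyan and Wright showed that it works even when the Gaussian noise is comparable to the reach, $\sigma\sqrt D\approx\tau$. Two rounds of averaging end within $O\big(\sigma\sqrt{d(1+\kappa\operatorname{diam}(\mathcal M)/\log D)}\big)$ of a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ with curvature at most $\kappa$. Their proof rests on sharp two-sided estimates for the probability that a sample enters the ball. We give a short, self-contained proof that replaces these estimates by one crude lower bound and one exact identity, which expresses the rotational symmetry of the ball. The hypotheses are slightly weaker, and the radii, minibatch sizes and error bounds are unchanged. The proof also shows that the noise injected between the two rounds can be omitted.

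## 1 Introduction

High-dimensional measurements are often modeled as points of a low-dimensional manifold corrupted by noise. With Gaussian noise of standard deviation $\sigma$ in each of $D$ coordinates, a sample lies about $\sigma\sqrt D$ from the manifold. The mean of its neighbors can lie much closer. This is not immediate, because neighbors are selected using their noisy positions, so their noise is no longer centered.

Shen et al. [1] controlled this selection bias for $\sigma\sqrt D\lesssim\tau$. They study the probability that a given clean point produces an accepted sample. They bound this function and its derivative from above and below near a phase transition, starting from the incomplete gamma function and carrying the bounds through a Gaussian convolution. To locate the center of each ball, they also differentiate the nearest-point projection and bound a Gaussian supremum over tangent spaces.

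In this work we prove their theorem without these steps.

> **The proof (sketch).** Take $\sigma=1$ and $L\approx d(\kappa\operatorname{diam}(\mathcal M)+\log D)$.
>
> - A sample is accepted with probability at least $e^{-O(L)}$. Ordinary Gaussian tail bounds therefore survive conditioning on acceptance, and they confine the accepted clean points to a small patch of $\mathcal M$.
> - Rotational symmetry expresses the selection bias exactly through the relative fluctuation of a $\chi^2_{D-1}$ variable. The same tail bounds show that this fluctuation is $O(\sqrt{L/D})$.

These observations give a single estimate for one round of averaging, which we apply twice.

## 2 Relation to the Literature

Local averaging goes back at least to mean shift [2]. For small noise, Yao, Su, Li and Yau [3] obtain error $O(\sigma^2\log(1/\sigma))$ from two local means. Li and Yao [4] obtain $O(\sigma^2)$ from a kernel mean, and Qiao and Yao [5] obtain this order from log-density ridges. These results concern $\sigma\to0$, with constants that may depend on $D$. Fefferman and coauthors [6, 7] handle large noise with different estimators.

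The closest work is [1], which contains the only earlier proof of the theorem that we know. We keep several of its ideas:

- the separation of signal from noise, and of near from far points;
- the splitting of the noise along and across the direction to the center;
- the use of Bishop–Gromov comparison;
- the exponential-map argument in Lemma C.1.

We assume none of its results.

Our two replacement tools have classical origins. Paying $\log(1/\mathbb P[\mathcal E])$ in a tail exponent to condition on an event $\mathcal E$ is a standard device, familiar from the level-1 inequality [8]. The identity in Lemma B.2 is an integration by parts in the manner of Stein [9]. It also follows from the moment formulas for radially weighted Gaussians used in the theory of pre-test estimators [10]. Our contribution is to show that these tools suffice for the theorem.

## 3 Problem Formulation

Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$ and reach $\tau$. Its geodesic distance is $d_{\mathcal M}$, and its intrinsic diameter is $\Delta$. The number $\kappa$ is any bound on the second fundamental form: $\|\mathrm{II}(u,u)\|\le\kappa\|u\|^2$ for all tangent vectors $u$. We put $\bar\kappa=\max\{1,\kappa\}$ and write $P_p$ for the orthogonal projection onto $T_p\mathcal M$.

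The data $x_1,x_2,\dots$ are independent copies of
$$x=x_\natural+z,\qquad x_\natural\sim\mathrm{Unif}(\mathcal M),\quad z\sim\mathcal N(0,\sigma^2I_D),$$
with $x_\natural$ and $z$ independent. Let $\operatorname{Avg}(q,R,N)$ be the mean of the next $N$ unread samples that lie within distance $R$ of $q$. Given $q$ and the samples already read, these $N$ points are independent, and each has the law of $x$ conditioned on the acceptance event
$$\mathcal E=\{\|x-q\|\le R\}.$$

## 4 Main Result: Accuracy of Two Rounds of Averaging

We analyze the following procedure from [1].

**Algorithm 1 (Two-round landmarking).**

1. Set $q^0=x_1$.
2. Set $\bar q^1=\operatorname{Avg}(q^0,R_1,N_1)$.
3. Set $q^1=\bar q^1+\vartheta$, with an independent $\vartheta\sim\mathcal N(0,\sigma^2D^{-1/4}I_D)$.
4. Output $q^2=\operatorname{Avg}(q^1,R_2,N_2)$.

**Theorem 4.1 (Two-Stage Landmarking Accuracy, after [1]).** *Fix any $C_3\ge1$ and $C_2,C_5,C_6,C_7>0$. There are constants $C_1,C_4,C$, depending only on these, for which the following holds. Assume*
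$$D^{1/12}\ge C_1\max\{\bar\kappa^2d,\ \kappa\Delta d\},\qquad \sigma D^{20}\ge1/\kappa,\qquad \sigma\sqrt D\le\tau/4 .$$

**Stage I.** *If*
$$N_1\ge\frac{C_2\,\Delta^2\log D}{\sigma^2(\log D+\kappa\Delta)},\qquad R_1^2=\sigma^2\big(2D-d-3+C_3\bar\kappa^2d+3C_3\bar\kappa\sqrt{Dd}\big),$$
*then, with probability at least $1-4e^{-d}$,*
$$d(\bar q^1,\mathcal M)\le C_4\bar\kappa\sigma\sqrt d+C_4\sigma\sqrt{d(\kappa\Delta+\log D)} .$$

**Stage II.** *If also $1/\kappa\ge C_5\sigma\sqrt{D\log D}$ and*
$$N_2\ge\frac{C_6\,\Delta^2\log^2D}{\sigma^2(\log D+\kappa\Delta)},\qquad R_2^2=\sigma^2\big(D-3+D^{3/4}+2C_7D^{5/12}\big),$$
*then, with probability at least $1-8e^{-d}$,*
$$d(q^2,\mathcal M)\le C\sigma\sqrt{d\Big(\frac{\kappa\Delta}{\log D}+1\Big)} .$$

This gives the main theorem of [1] with $c_1=1/4$ and $c_2=1$ in its notation. Its additional assumptions $\sigma D\ge1$ and $\kappa\Delta\ge1$ are not needed.

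One point of notation must be corrected. Stage I is printed in [1] with the symbol $q^1$, but the proof there bounds the average *before* perturbation, which is our $\bar q^1$. This is the only possible reading. Take the unit $d$-sphere and $\sigma=1/D$. The sphere and $\bar q^1$ lie in a subspace of dimension $d+2$ that is independent of $\vartheta$. Hence $d(q^1,\mathcal M)\ge\frac12\sigma D^{3/8}$ with probability tending to one as $D\to\infty$, which far exceeds the Stage I bound.

The same proof recovers the signal estimation bound of [1].

**Corollary 4.2 (Estimating the Clean Signal).** *In the setting of Stage I, let $y$ be either $x_{1,\natural}$ or the point of $\mathcal M$ nearest to $q^0$. With probability at least $1-4e^{-d}$,*
$$\|\bar q^1-y\|\le C\sigma\big(Dd\,(\bar\kappa^2+\kappa\Delta+\log D)\big)^{1/4}.$$

## 5 Framework of Analysis and Proof Ideas

### 5.1 Signal Error, Noise Error and Sampling Error

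For $\bar x=\operatorname{Avg}(q,R,N)$, the triangle inequality gives
$$d(\bar x,\mathcal M)\le\underbrace{d\big(\mathbb E[x_\natural\mid\mathcal E],\mathcal M\big)}_{\text{signal}}+\underbrace{\big\|\mathbb E[z\mid\mathcal E]\big\|}_{\text{noise}}+\underbrace{\big\|\bar x-\mathbb E[x\mid\mathcal E]\big\|}_{\text{sampling}}.\tag{5.1}$$
We pass to expectations before separating signal from noise. The sampling term then involves only vectors in a ball of radius $R$, so one bounded-differences inequality controls it.

### 5.2 Conditioning and Rotational Symmetry

Take $\sigma=1$ and define
$$v=x_\natural-q,\qquad g=\langle z,v/\|v\|\rangle,\qquad W=\|z\|^2-g^2 .$$
Here $v\ne0$ almost surely. The variables $x_\natural$, $g\sim\mathcal N(0,1)$ and $W\sim\chi^2_{D-1}$ are independent, and
$$\mathcal E=\{(\|v\|+g)^2+W\le R^2\}.\tag{5.2}$$

If $\mathbb P[\mathcal E]\ge e^{-O(L)}$, then nearly all accepted samples have $|g|=O(\sqrt L)$ and $W=D+O(\sqrt{DL})$. By (5.2) this bounds $\|v\|$, and the reach then localizes $x_\natural$. This controls the signal term.

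For the noise term, rotational symmetry gives
$$\mathbb E[z\mid\mathcal E]=\mathbb E\Big[\Big(\frac W{D-1}-1\Big)v\ \Big|\ \mathcal E\Big].\tag{5.3}$$
The bias is therefore at most of order $\|v\|\sqrt{L/D}$. This is $\sqrt L$ in the first round, where $\|v\|\approx\sqrt D$. It is $D^{-1/8}\sqrt L$ in the second, where $\|v\|\approx D^{3/8}$. The appendices give the complete proof.

## 6 Discussion, Limitations, and Future Work

The estimates of [1] require the center to stay away from $\mathcal M$. This is why that paper injects $\vartheta$ and stops after two rounds. Our one-round estimate, Proposition A.1, has no such requirement. With $R^2=\sigma^2D$ it applies to every center within $\sigma D^{1/4}$ of $\mathcal M$, taking $p$ to be the nearest point. The Stage II bound therefore also holds with $\vartheta=0$ and $R_2^2=\sigma^2D$. It persists through further such rounds, each adding $e^{-d}$ to the failure probability.

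We have not optimized constants, and our $C_1$ is very large. Like [1], the theorem counts accepted samples rather than all samples read. The regime $\sigma\sqrt D\gg\tau$ would need a substitute for inequality (C.1), which uses that the center lies within the reach.

## Appendix A: Analyzing the Two Rounds

**Conventions.** We divide all lengths by $\sigma$, so that $\sigma=1$. This multiplies $\kappa$ by $\sigma$ and preserves $\kappa\Delta$. The number $\bar\kappa\ge1$ keeps its original value.

Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $C_2,C_3,C_5,C_6,C_7$. Since $D\ge C_1^{12}$, choosing $C_1\ge1$ last lets us assume that $D$ exceeds any such constant. Put
$$L_2=d(\kappa\Delta+\log D),\qquad L_1=L_2+\bar\kappa^2d,\qquad\kappa_0=\min\{\kappa,1/\tau\}.$$
The hypotheses give $\Delta\le D^{1/12}/\kappa$ and $L_1\le D^{1/12}(2+\log D)$. Together with $\Delta\ge2\tau$ (Section D.1), they yield
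$$8\sqrt D\le2\tau\le\Delta\le D^{21},\qquad d\log D\le L_2\le L_1\le D^{1/10}.\tag{A.1}$$

We describe a ball by its radius $R$ and its center $q=p+w$, where $p\in\mathcal M$. For $L\in\{L_1,L_2\}$, call $(p,w,R)$ **$L$-admissible** if
$$\|w\|\le2\sqrt D,\qquad\|P_pw\|^2\le5d,\qquad-\sqrt D\le R^2-D-\|w\|^2\le7C_3\sqrt{DL}.\tag{A.2}$$
In that case $\|w\|\le\tau/2$ and $R\le3\sqrt D$. The point $p$ need not be the projection of $q$.

**Proposition A.1 (One Round).** *Let $(p,w,R)$ be $L$-admissible, and let $N\ge\min\{C_2,C_6\}\,dD\log D/L_2$. With probability at least $1-e^{-d}$, the point $\bar x=\operatorname{Avg}(p+w,R,N)$ satisfies*
$$d(\bar x,\mathcal M)\lesssim\kappa_0\sqrt{DL}+\|w\|\sqrt{L/D}+\sqrt{L_2/\log D},\qquad\|\bar x-p\|\lesssim(DL)^{1/4}.$$

**Proof.** By Lemma D.2, with the stated probability the sampling term in (5.1) is at most $3R\sqrt{d/N}\lesssim\sqrt{L_2/\log D}$. Lemmas B.1 and C.1 bound the other two terms. Since $L_2/\log D\ge1$, the first claim follows.

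For the second claim, replace the signal term by $\|\mathbb E[x_\natural\mid\mathcal E]-p\|$. This is $O((DL)^{1/4})$ by Lemma C.1 and Jensen's inequality. The other two terms are $O(\sqrt L)$, and $L\le D$. ∎

**Proof of Theorem 4.1.** Since $\Delta^2\ge D$, both $N_1$ and $N_2$ are large enough for Proposition A.1. It remains to check admissibility. By (D.3), a standard Gaussian vector $\xi\in\mathbb R^D$ independent of $p$ satisfies, with probability at least $1-3e^{-d}$,
$$\big|\|\xi\|^2-D\big|\le3\sqrt{Dd},\qquad\|P_p\xi\|^2\le5d.\tag{A.3}$$

*(a) First round.* Take $p=x_{1,\natural}$ and $w=\xi=z_1$, and suppose (A.3) holds. The choice of $R_1$ gives
$$3\sqrt{Dd}-3\le R_1^2-2D\le4C_3\sqrt{DL_1}.$$
Thus $-3\le R_1^2-D-\|w\|^2\le7C_3\sqrt{DL_1}$, and $(p,w,R_1)$ is $L_1$-admissible. Apply Proposition A.1 conditionally on $(p,w)$. As $\kappa_0\sqrt D\le1/4$, we obtain
$$d(\bar q^1,\mathcal M)\lesssim\sqrt{L_1}\le\bar\kappa\sqrt d+\sqrt{L_2},$$
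with total failure probability at most $4e^{-d}$. This is Stage I.

*(b) Second round.* Condition on a successful first round. Let $p$ be the point of $\mathcal M$ nearest to $\bar q^1$. Then $\eta=\bar q^1-p$ is normal at $p$, and $\|\eta\|\lesssim D^{1/20}$.

Write $\vartheta=D^{-1/8}\xi$ and $w=\eta+\vartheta$, so that $q^1=p+w$. If (A.3) holds, then $\|P_pw\|^2=\|P_p\vartheta\|^2\le5d$ and
$$\|w\|^2=D^{3/4}+O\big(D^{1/4}\sqrt d+D^{3/8}\|\eta\|+\|\eta\|^2\big)=D^{3/4}+O(D^{17/40}).$$
Also $R_2^2-D=D^{3/4}+O(D^{5/12})$. Both error exponents are below $1/2$, so $(p,w,R_2)$ is $L_2$-admissible. Proposition A.1 and the hypothesis $\kappa\lesssim1/\sqrt{D\log D}$ give
$$d(q^2,\mathcal M)\lesssim\kappa\sqrt{DL_2}+D^{-1/8}\sqrt{L_2}+\sqrt{L_2/\log D}\lesssim\sqrt{L_2/\log D}.$$
This round adds at most $4e^{-d}$ to the failure probability. Since $L_2/\log D=d(\kappa\Delta/\log D+1)$, Stage II follows. ∎

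**Proof of Corollary 4.2.** In part (a), Proposition A.1 also gives $\|\bar q^1-x_{1,\natural}\|\lesssim(DL_1)^{1/4}$. If $y\in\mathcal M$ is nearest to $q^0$, the left side of (C.1) below is at most zero. Hence $\|y-x_{1,\natural}\|\le\sqrt{80d}\lesssim(DL_1)^{1/4}$. ∎

## Appendix B: Controlling the Noise Average

In Appendices B and C, we fix an $L$-admissible triple $(p,w,R)$, put $q=p+w$, and use the variables $v,g,W$ of Section 5.2.

**Lemma B.1 (Noise Size).** $\|\mathbb E[z\mid\mathcal E]\|\lesssim\|w\|\sqrt{L/D}+1$.

**Proof.** Apply Lemma B.2 conditionally on $x_\natural$, integrate over $x_\natural$, and divide by $\mathbb P[\mathcal E]$. This gives (5.3). We bound its integrand using the event $\mathcal G$ of Lemma C.2. On $\mathcal E\cap\mathcal G$,
$$\Big|\frac W{D-1}-1\Big|\,\|v\|\lesssim\sqrt{L/D}\,\big(\|w\|+(DL)^{1/4}\big)\le\|w\|\sqrt{L/D}+1,$$
because $L^3\le D$. On $\mathcal E\setminus\mathcal G$, the integrand has norm $O(\Delta)$, because $W\le R^2\le9D$ and $\|v\|\le\Delta+\|w\|\le2\Delta$. This part has conditional probability at most $\Delta^{-2}$, so it contributes $O(1)$. ∎

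**Lemma B.2 (Rotation Identity).** *Fix $v\ne0$ and $R>0$. Let $z\sim\mathcal N(0,I_D)$, let $W$ be the squared norm of its component orthogonal to $v$, and let $\mathcal E=\{\|v+z\|\le R\}$. Then*
$$\mathbb E[z\,\mathbf 1_{\mathcal E}]=\mathbb E\Big[\Big(\frac W{D-1}-1\Big)\mathbf 1_{\mathcal E}\Big]\,v .$$

**Proof.** In this proof, subscripts denote coordinates. Choose them so that $v=se_1$. Coordinates $2,\dots,D$ of the left side vanish by reflection symmetry.

The vector $y=v+z$ has density $f(y)\propto e^{sy_1-\|y\|^2/2}$. For $j\ge2$, the operator $\partial_\theta=y_1\partial_j-y_j\partial_1$ differentiates along rotations of the $(1,j)$-plane. It satisfies $\partial_\theta y_j=y_1$ and $\partial_\theta f=-sy_jf$. These rotations preserve Lebesgue measure and the ball $\{\|y\|\le R\}$, so
$$0=\int_{\|y\|\le R}\partial_\theta(y_jf)\,dy=\int_{\|y\|\le R}(y_1-sy_j^2)f\,dy .$$
Since $y_1=s+z_1$ and $y_j=z_j$, this says that $\mathbb E[z_1\mathbf 1_{\mathcal E}]=s\,\mathbb E[(z_j^2-1)\mathbf 1_{\mathcal E}]$. Average over $j=2,\dots,D$. ∎

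## Appendix C: Controlling the Signal Average

**Lemma C.1 (Signal Error).** *We have*
$$\mathbb E[d_{\mathcal M}^2(x_\natural,p)\mid\mathcal E]\lesssim\sqrt{DL},\qquad d\big(\mathbb E[x_\natural\mid\mathcal E],\mathcal M\big)\lesssim\kappa_0\sqrt{DL}.$$

**Proof.** The first bound follows from Lemma C.2, since the complement of $\mathcal G$ contributes at most $\Delta^2\cdot\Delta^{-2}=1$.

For the second we argue as in [1]. By (D.2) and the definition of $\kappa$, the geodesic $t\mapsto\exp_p(tu)$ has acceleration at most $\kappa_0\|u\|^2$. Hence
$$\|\exp_p(u)-p-u\|\le\tfrac12\kappa_0\|u\|^2\qquad\text{for all }u\in T_p\mathcal M .$$
Write $x_\natural=\exp_p(u)$ with $\|u\|=d_{\mathcal M}(x_\natural,p)$, which determines $u$ almost surely. Put $\bar u=\mathbb E[u\mid\mathcal E]$. By Jensen's inequality, both $\mathbb E[x_\natural\mid\mathcal E]$ and $\exp_p(\bar u)\in\mathcal M$ lie within $\frac12\kappa_0\mathbb E[\|u\|^2\mid\mathcal E]$ of $p+\bar u$. Now apply the first bound. ∎

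**Lemma C.2 (Localization of Accepted Samples).** *There is an event $\mathcal G$ with $\mathbb P[\mathcal G^c\mid\mathcal E]\le\Delta^{-2}$ such that, on $\mathcal E\cap\mathcal G$,*
$$|W-(D-1)|\lesssim\sqrt{DL},\qquad\|v\|^2-\|w\|^2\lesssim\sqrt{DL},\qquad d_{\mathcal M}^2(x_\natural,p)\lesssim\sqrt{DL}.$$

**Proof.** *(a) Acceptance is not too rare.* Suppose that $d_{\mathcal M}(x_\natural,p)\le1$, $|g|\le1$ and $W\le D-10\sqrt D$. Then $\mathcal E$ occurs, because (A.2) gives
$$(\|v\|+g)^2+W\le(\|w\|+2)^2+D-10\sqrt D\le\|w\|^2+D-\sqrt D\le R^2 .$$
The three conditions are independent. The second has a fixed positive probability. The probability of the third tends to a positive limit as $D\to\infty$, by the central limit theorem. Lemma D.1 and (A.1) therefore give
$$\mathbb P[\mathcal E]\gtrsim\Delta^{-d}e^{-2d\kappa\Delta}\ge e^{-21L}.$$

*(b) Tail bounds survive conditioning.* Let
$$\mathcal G=\big\{|g|\le12\sqrt L,\ \ |W-(D-1)|\le24\sqrt{DL}\big\}.$$
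The Gaussian tail bound and (D.3) with $t=64L$ give $\mathbb P[\mathcal G^c]\le4e^{-64L}$. Hence $\mathbb P[\mathcal G^c\mid\mathcal E]\lesssim e^{-43L}\le D^{-43}$. For large $D$, this probability is at most $D^{-42}\le\Delta^{-2}$.

*(c) Accepted points are close to $p$.* On $\mathcal E\cap\mathcal G$, (5.2) gives $\|v\|\le R+|g|\lesssim\sqrt D$. Expanding the square in (5.2) then gives
$$\|v\|^2-\|w\|^2\le(R^2-D-\|w\|^2)+(D-W)+2|g|\,\|v\|\lesssim\sqrt{DL}.$$

Now let $y\in\mathcal M$ and $r=\|y-p\|$. Split $y-p$ into its tangent and normal parts at $p$. By (D.1) and $\|w\|\le\tau/2$, we have $\langle w,y-p\rangle\le\sqrt{5d}\,r+r^2/4$. Therefore
$$\|y-q\|^2-\|w\|^2=r^2-2\langle w,y-p\rangle\ge\tfrac12r^2-2\sqrt{5d}\,r\ge\tfrac14r^2-20d.\tag{C.1}$$
Taking $y=x_\natural$ yields $r^2\lesssim\sqrt{DL}\le D^{11/20}$ on $\mathcal E\cap\mathcal G$. In particular $r\le\tau/2$, so (D.2) gives $d_{\mathcal M}(x_\natural,p)\le2r$. ∎

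## Appendix D: Supporting Lemmas

### D.1 Reach

We use three standard facts. For $p,y\in\mathcal M$, Federer's inequality [11, Theorem 4.18] states that
$$\|(I-P_p)(y-p)\|\le\frac{\|y-p\|^2}{2\tau}.\tag{D.1}$$
By [12, Propositions 6.1 and 6.3],
$$\|\mathrm{II}(u,u)\|\le\|u\|^2/\tau,\qquad\text{and}\qquad d_{\mathcal M}(y,p)\le2\|y-p\|\ \text{ whenever }\|y-p\|\le\tau/2.\tag{D.2}$$
If $p,y\in\mathcal M$ are at maximal Euclidean distance, then $y-p$ is normal at $p$. Thus (D.1) gives $\Delta\ge\|y-p\|\ge2\tau$.

### D.2 Volumes

**Lemma D.1.** *If $\Delta\ge1$, then $\mathbb P[d_{\mathcal M}(x_\natural,p)\le1]\ge\Delta^{-d}e^{-2d\kappa\Delta}$ for every $p\in\mathcal M$.*

**Proof.** If $d=1$, then $\mathcal M$ is a closed curve of length $2\Delta$, and the probability is $1/\Delta$.

Let $d\ge2$. Polarization gives $\|\mathrm{II}(a,b)\|\le\kappa$ for orthonormal $a,b$. By the Gauss equation, all sectional curvatures are at least $-2\kappa^2\ge-k^2$, where $k=2\kappa$. Under this bound, the Bishop–Gromov theorem [13] says that $\operatorname{vol}B_{\mathcal M}(p,r)\big/\int_0^r\sinh^{d-1}(kt)\,dt$ is nonincreasing in $r$. Using $s\le\sinh s\le se^s$, we get
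$$\frac{\operatorname{vol}B_{\mathcal M}(p,1)}{\operatorname{vol}\mathcal M}\ge\frac{\int_0^1\sinh^{d-1}(kt)\,dt}{\int_0^\Delta\sinh^{d-1}(kt)\,dt}\ge\Delta^{-d}e^{-(d-1)k\Delta}.\qquad∎$$

### D.3 Concentration

For $X\sim\chi^2_n$ and $t>0$, Laurent and Massart [14, Lemma 1] give
$$\mathbb P\big[X\ge n+2\sqrt{nt}+2t\big]\le e^{-t},\qquad\mathbb P\big[X\le n-2\sqrt{nt}\big]\le e^{-t}.\tag{D.3}$$

**Lemma D.2.** *Let $\bar x$ be the mean of $N$ i.i.d. vectors taking values in a fixed ball of radius $R$. Then $\|\bar x-\mathbb E\bar x\|\le3R\sqrt{d/N}$ with probability at least $1-e^{-d}$.*

**Proof.** Put $F=\|\bar x-\mathbb E\bar x\|$. Independence gives $\mathbb EF^2\le R^2/N$, so $\mathbb EF\le R/\sqrt N$. Changing one vector changes $F$ by at most $b=2R/N$. McDiarmid's inequality [15] therefore gives $\mathbb P[F>\mathbb EF+t]\le e^{-2t^2/(Nb^2)}$. Take $t=R\sqrt{2d/N}$. ∎
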